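# WEAK CONVERGENCE THEOREM BY A MODIFIED EXTRAGRADIENT METHOD WITH NONSUMMABLE ERRORS, AND ITS CONVERSE FOR QUASI-NONEXPANSIVE MAPPINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an extragradient method with an error in every evaluation. It seeks a solution of a monotone $k$-Lipschitz variational inequality that is also a fixed point of a quasi-nonexpansive mapping $S$, with $I-S$ demiclosed at zero. We assume that such a point exists, and that the step sizes and Mann weights lie in compact subintervals of $(0,1/k)$ and $(0,1)$. We determine exactly which errors preserve weak convergence for all such problems. The errors must be square summable, and the accumulated error of the last two stages must be the sum of a sequence of bounded variation and a square summable sequence. This is strictly weaker than the usual summability. For a constant Mann weight, pairwise orthogonal errors in $S$ with nonincreasing norms $\varepsilon_n$ are always tolerated if and only if $\sum\varepsilon_n^{4/3}<\infty$. This last equivalence already holds for nonexpansive mappings.

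**Key Words and Phrases:** Modified extragradient method, nonsummable errors, monotone mappings, quasi-nonexpansive mappings, variational inequalities.

**2020 Mathematics Subject Classification:** 47J25, 47H05, 47H09, 49J40.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$, and $P_C$ is the nearest point projection onto $C$. We consider a mapping $A:C\to H$ that is monotone and $k$-Lipschitz with $k>0$, that is,
$$\langle Au-Av,u-v\rangle\ge0,\qquad \|Au-Av\|\le k\|u-v\|,\qquad\forall u,v\in C.$$
The associated variational inequality has the solution set
$$\Omega=\{u\in C:\langle Au,v-u\rangle\ge0,\ \forall v\in C\}.$$
For $S:C\to C$ we write $F(S)$ for the fixed point set. Given $\rho\ge0$, we call $S$ $\rho$-strongly quasi-nonexpansive if $F(S)\neq\emptyset$ and
$$\|Su-p\|^2\le\|u-p\|^2-\rho\|u-Su\|^2,\qquad\forall u\in C,\ p\in F(S).$$
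For $\rho=0$ we simply say quasi-nonexpansive. Every nonexpansive (that is, $1$-Lipschitz) mapping with a fixed point is of this kind.

Takahashi and Toyoda (Ref. 1) approximated points of $F(S)\cap\Omega$ for inverse-strongly-monotone $A$. Nadezhkina and Takahashi (Ref. 2) reached the monotone case by using Korpelevich's extragradient step (Ref. 3):
$$\begin{cases}y_n=P_C(x_n-\lambda_nAx_n),\\ x_{n+1}=\alpha_nx_n+(1-\alpha_n)SP_C(x_n-\lambda_nAy_n).\end{cases}\tag{I}$$

**Theorem 1.1.** (Ref. 2.) *Suppose that $S$ is nonexpansive, $F(S)\cap\Omega\ne\emptyset$, and $\{\lambda_n\},\{\alpha_n\}$ lie in compact subintervals of $(0,1/k)$ and $(0,1)$, respectively. For every $x_0\in C$, both sequences in (I) converge weakly to $\lim_nP_{F(S)\cap\Omega}x_n$.*

Ceng, Petruşel and Yao (Ref. 4) replaced the first line of (I) by
$$y_n=P_C[(1-\beta_n)(x_n-\lambda_nAx_n)+\beta_nP_C(x_n-\lambda_nAx_n)]\tag{II}$$
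and estimated the change as a square summable perturbation.

**Theorem 1.2.** (Ref. 4, Theorem 3.1.) *Theorem 1.1 remains valid with (II), provided that $\{\beta_n\}\subset[0,1]$, $\sum\beta_n^2<\infty$ and $\{Ax_n\}$ is bounded.*

The statement in Ref. 4 has no positive lower bound for $\alpha_n$, but it fails without one; see Remark 3.1.

Later work enlarged the class of mappings, for instance to quasi-nonexpansive $S$ with $I-S$ demiclosed at zero (Ref. 5). For errors that enter the new iterate, however, the standard deterministic hypothesis remains summability of their norms. It is used for the proximal point method (Ref. 6), for Mann-type iterations (Refs. 7-8) and for extragradient methods (Ref. 9).

Weaker requirements are known in special situations. Relative or square summable errors can be absorbed when they only move the point at which an operator is evaluated (Refs. 10-11). Conditionally unbiased random errors with summable variances give almost sure convergence for each fixed problem (Ref. 12). For errors that are merely small, one obtains approximate solutions (Ref. 13).

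In this paper we perturb all three stages of (I):
$$\begin{cases}x_0\in C,\\ y_n=P_C(x_n-\lambda_nAx_n+a_n),\\ t_n=P_C(x_n-\lambda_nAy_n+b_n),\\ x_{n+1}=\alpha_nx_n+(1-\alpha_n)P_C(St_n+c_n),\quad\forall n\ge0.\end{cases}\tag{III}$$
Here $a_n,b_n,c_n\in H$, and the parameters satisfy
$$\{\lambda_n\}\subset[\lambda',\lambda'']\subset(0,1/k),\qquad\{\alpha_n\}\subset[\alpha',\alpha'']\subset[0,1).\tag{P}$$
Put
$$\theta_n=1-\alpha_n,\qquad e_n=\theta_n(b_n+c_n),\qquad U_n=\sum_{j<n}e_j.$$
Our conditions on the errors are the following:

**(E1)** $\sum_n(\|a_n\|^2+\|b_n\|^2+\|c_n\|^2)<\infty$;

**(E2)** $U_n=V_n+u_n$ for some sequences with $\sum_n\|V_{n+1}-V_n\|<\infty$ and $\sum_n\|u_n\|^2<\infty$.

Summable errors satisfy both conditions. Condition (E2) also holds whenever $\sum e_n$ converges with square summable remainders, as for $e_n=(-1)^n(n+1)^{-3/5}v$ with fixed $v\in H$. Lemma 2.4 gives an equivalent test stated directly in terms of the errors.

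Suppose that $\alpha'>0$, that $S$ is quasi-nonexpansive with $I-S$ demiclosed at zero, and that $F(S)\cap\Omega\ne\emptyset$. We show that (E1) and (E2) imply the conclusion of Theorem 1.1, with no boundedness assumption (Theorem 3.1). Conversely, any given errors that violate (E1) or (E2) make the iterates unbounded for some problem of this class in $H\times\mathbb R$ (Theorem 4.1). Thus no weaker condition on the errors is possible for this class.

Next, let $\{\varepsilon_n\}$ be positive and nonincreasing, and let $0\le h\le1$. The cancellation bound
$$\|e_n+\dots+e_{n+l-1}\|\le\varepsilon_nl^{h},\qquad\forall n\ge0,\ l\ge1,\tag{1}$$
implies (E2) as soon as $\sum\varepsilon_n^{2/(1+h)}<\infty$ (Corollary 3.1). The case $h=1$ is the classical condition, while orthogonal errors give $h=1/2$ and the exponent $4/3$. For constant $\alpha_n$, these conditions are optimal even for nonexpansive $S$ (Theorem 4.2). For nonexpansive $S$ we also prove that (E1) is necessary, but we do not claim that (E2) is necessary for every individual error sequence.

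To our knowledge, this characterization and these exponents are new. The closest characterization we know concerns stochastic approximation with vanishing steps and a single attracting root (Ref. 14). Three devices are borrowed:

- The shift from $x_n$ to $x_n-u_n$ is the perturbed iterate of asynchronous and error-feedback methods (Refs. 15-16).
- Lemma 2.4 uses a Calderón–Zygmund stopping argument of the kind familiar in interpolation theory (Ref. 17).
- Prescribing a slow orbit and then extending the mapping follows the counterexamples to strong convergence in Refs. 18-19.

## 2. Preliminaries

The symbols $\to$ and $\rightharpoonup$ stand for norm and weak convergence. For $x,y\in H$ and $\alpha\in[0,1]$,
$$\|\alpha x+(1-\alpha)y\|^2=\alpha\|x\|^2+(1-\alpha)\|y\|^2-\alpha(1-\alpha)\|x-y\|^2.\tag{2}$$
A point $w\in C$ equals $P_Cx$ exactly when
$$\langle x-w,w-p\rangle\ge0,\qquad\forall p\in C.\tag{3}$$
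Consequently, if $w=P_C(x+g)$ and $p\in C$, then
$$\|w-p\|^2\le\|x-p\|^2-\|x-w\|^2+2\langle g,w-p\rangle.\tag{4}$$

We use the following standard facts (see Ref. 20). By Minty's lemma, $w\in C$ belongs to $\Omega$ if and only if $\langle Av,v-w\rangle\ge0$ for all $v\in C$. The set $\Omega$ is closed and convex, and so is $F(S)$ for quasi-nonexpansive $S$. The mapping $I-S$ is called demiclosed at zero if $w_n\rightharpoonup w$ and $w_n-Sw_n\to0$ imply $Sw=w$. This holds for every nonexpansive $S$.

**Lemma 2.1.** (See Ref. 20.) *Let nonnegative sequences satisfy $r_{n+1}\le(1+\delta_n)r_n-s_n+\eta_n$, where $\sum\delta_n<\infty$ and $\sum\eta_n<\infty$. Then $\{r_n\}$ converges and $\sum s_n<\infty$.*

**Lemma 2.2.** (Kirszbraun–Valentine, Ref. 21.) *A nonexpansive mapping from a subset of a Hilbert space into that space has a nonexpansive extension to the whole space.*

**Lemma 2.3.** *Let $\{\alpha_n\}$ satisfy (P), let $\tau_0\ge0$, and let $\tau_{n+1}=\alpha_n\tau_n+\theta_n\sqrt{\tau_n^2+g_n^2}$. If $\sum g_n^2=\infty$, then $\tau_n\to\infty$.*

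*Proof.* Put $\delta_n=\sqrt{\tau_n^2+g_n^2}-\tau_n\ge0$, so that $\tau_{n+1}-\tau_n=\theta_n\delta_n$. If the nondecreasing sequence $\{\tau_n\}$ were bounded, then $\sum\delta_n<\infty$. Hence $g_n^2=\delta_n(\delta_n+2\tau_n)$ would be summable. □

In the next lemma, an interval is a nonempty finite set $I$ of consecutive nonnegative integers, and $|I|$ is its cardinality. For a sequence $W=\{W_n\}$ in $H$, let $\overline W_I$ be its arithmetic mean over $I$, and put
$$Q_W(I)=\sum_{m,n\in I,\ m<n}\|W_n-W_m\|^2=|I|\sum_{n\in I}\|W_n-\overline W_I\|^2.$$
This quantity is nondecreasing in $I$, and its square root is a seminorm in $W$.

**Lemma 2.4.** *The following statements are equivalent:*

*(a) $W_n=V_n+u_n$, where $\sum\|V_{n+1}-V_n\|<\infty$ and $\sum\|u_n\|^2<\infty$;*

*(b) $\sum_i1/|I_i|<\infty$ for every family of pairwise disjoint intervals $I_i$ with $Q_W(I_i)>1$.*

*Proof.* Assume (a), and let $Q_W(I)>1$. Then
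$$1<\sqrt{Q_V(I)}+\sqrt{Q_u(I)}\le|I|\sum_{n\in I}\|V_{n+1}-V_n\|+\Big(|I|\sum_{n\in I}\|u_n\|^2\Big)^{1/2}.$$
One of the last two terms exceeds $1/2$, so
$$\sum_{n\in I}\big(\|V_{n+1}-V_n\|+\|u_n\|^2\big)\ge\frac1{4|I|}.$$
Summing over disjoint intervals gives (b).

Now assume (b). We may suppose that $W$ is not constant, so that $Q_W(\{0,\dots,N\})\to\infty$. For a dyadic interval $D=\{j2^l,\dots,(j+1)2^l-1\}$, let $D^*$ be the union of $D$ and its one or two neighbors of the same length. Call $D$ good if $Q_W(D^*)\le1$.

Every integer lies in only finitely many good intervals. By (b), all but finitely many singletons are good. Hence, after discarding finitely many of them, the maximal good intervals form a sequence $D_1,D_2,\dots$ of consecutive intervals covering all large integers.

We claim that $\sum1/|D_i|<\infty$. Let $\widehat D_i$ be the dyadic parent of $D_i$, and put $I_i=(\widehat D_i)^*$. The parent is not good, so
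$$Q_W(I_i)>1,\qquad D_i\subset I_i,\qquad|I_i|\le6|D_i|.$$
For $l=0,1,2,\dots$ in turn, go through the $I_i$ with $|D_i|=2^l$ in increasing order of $i$. Retain each one that is disjoint from all intervals retained so far. Then every $I_i$ meets a retained $I_j$ with $|D_j|\le|D_i|$.

Fix a retained $I_j$ and a length $2^l\ge|D_j|$. The intervals $D_i$ of this length with $I_i\cap I_j\ne\emptyset$ lie in one interval of at most $18\cdot2^l$ integers, so there are at most $18$ of them. Summing over $l$ and using (b), we get
$$\sum_i\frac1{|D_i|}\le\sum_{j\text{ retained}}\frac{36}{|D_j|}\le\sum_{j\text{ retained}}\frac{216}{|I_j|}<\infty.$$

Define $V_n=\overline W_{D_i}$ for $n\in D_i$, and $V_n=W_n$ for the finitely many other $n$. Then
$$\sum_{n\in D_i}\|W_n-V_n\|^2\le\frac1{|D_i|}.$$
If $D$ is the longer of $D_i$ and $D_{i+1}$, then both lie in $D^*$. By convexity of the squared norm,
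$$|D_i|\,|D_{i+1}|\,\|\overline W_{D_{i+1}}-\overline W_{D_i}\|^2\le\sum_{m\in D_i,\ n\in D_{i+1}}\|W_n-W_m\|^2\le1.$$
Thus $\|\overline W_{D_{i+1}}-\overline W_{D_i}\|\le1/|D_i|+1/|D_{i+1}|$, and (a) follows from the claim. □

## 3. Weak Convergence Theorem

In this section we prove that (E1) and (E2) are sufficient.

**Theorem 3.1.** *Let $A:C\to H$ be monotone and $k$-Lipschitz. Let $S:C\to C$ be $\rho$-strongly quasi-nonexpansive for some $\rho\ge0$, with $I-S$ demiclosed at zero, and let $F=F(S)\cap\Omega$ be nonempty. Suppose that*

*(i) the parameters satisfy (P), with $\rho+\alpha'>0$;*

*(ii) the errors satisfy (E1) and (E2).*

*Then, for the sequences generated by (III), the norm limit $z=\lim_nP_Fx_n$ exists, and $\{x_n\},\{y_n\},\{t_n\}$ all converge weakly to $z$. Moreover,*
$$\sum_n\big(\|x_n-y_n\|^2+\|t_n-St_n\|^2\big)<\infty.$$

*Proof.* First, we estimate a single step. Fix $p\in F$ and put $s_n=P_C(St_n+c_n)$. Since $\langle Ay_n,y_n-p\rangle\ge0$, two applications of (4) give
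$$\begin{aligned}
\|t_n-p\|^2&\le\|x_n-p\|^2-\|x_n-t_n\|^2+2\lambda_n\langle Ay_n,y_n-t_n\rangle+2\langle b_n,t_n-p\rangle,\\
\|y_n-t_n\|^2&\le\|x_n-t_n\|^2-\|x_n-y_n\|^2+2\langle a_n-\lambda_nAx_n,y_n-t_n\rangle.
\end{aligned}$$
Adding these inequalities and using the Lipschitz condition, we obtain
$$\begin{aligned}\|t_n-p\|^2\le{}&\|x_n-p\|^2-(1-\lambda_nk)\big(\|x_n-y_n\|^2+\|y_n-t_n\|^2\big)\\&+2\langle a_n,y_n-t_n\rangle+2\langle b_n,t_n-p\rangle.\end{aligned}\tag{5}$$
By (4), the assumption on $S$, and (2),
$$\|s_n-p\|^2\le\|t_n-p\|^2-\rho\|t_n-St_n\|^2-\|St_n-s_n\|^2+2\langle c_n,s_n-p\rangle,\tag{6}$$
$$\|x_{n+1}-p\|^2=\alpha_n\|x_n-p\|^2+\theta_n\|s_n-p\|^2-\alpha_n\theta_n\|s_n-x_n\|^2.\tag{7}$$

Let $\Delta_n$ be the diameter of $\{x_n,y_n,t_n,St_n,s_n\}$. The subtracted squares in (5)-(7) correspond to the five sides of the closed polygon through these points. By (i), at least four of them have coefficients bounded away from zero. Any four sides form a path through all five points, so their squared lengths add up to at least $\Delta_n^2/4$. Put
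$$\kappa=\tfrac18(1-\alpha'')\min\{1-\lambda''k,\ \max\{\rho,\alpha'\}\}>0.$$
Combining (5)-(7), we get
$$\begin{aligned}\|x_{n+1}-p\|^2\le{}&\|x_n-p\|^2+2\langle e_n,x_n-p\rangle-2\kappa\Delta_n^2\\&+2(\|a_n\|+\|b_n\|+\|c_n\|)\Delta_n.\end{aligned}\tag{8}$$

Next, we claim that $\{x_n\}$ is bounded and $\sum\Delta_n^2<\infty$. With the notation of (E2), put $v_n=V_{n+1}-V_n$ and $\tilde x_n=x_n-u_n$. Then $e_n=v_n+u_{n+1}-u_n$, and
$$\begin{aligned}\|\tilde x_{n+1}-p\|^2-\|\tilde x_n-p\|^2={}&\|x_{n+1}-p\|^2-\|x_n-p\|^2-2\langle u_{n+1}-u_n,x_n-p\rangle\\&-2\langle u_{n+1},x_{n+1}-x_n\rangle+\|u_{n+1}\|^2-\|u_n\|^2.\end{aligned}$$
Insert (8), and use $\|x_{n+1}-x_n\|\le\Delta_n$ together with $2r\Delta_n\le\kappa\Delta_n^2+r^2/\kappa$. This gives
$$\|\tilde x_{n+1}-p\|^2\le\|\tilde x_n-p\|^2+2\|v_n\|\,\|\tilde x_n-p\|-\kappa\Delta_n^2+\eta_n,\tag{9}$$
where
$$\eta_n=\kappa^{-1}\big(\|a_n\|+\|b_n\|+\|c_n\|+\|u_{n+1}\|\big)^2+\|u_{n+1}\|^2+2\|v_n\|\,\|u_n\|.$$
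The sequence $\{\eta_n\}$ is summable and does not depend on $p$. Since $2\|\tilde x_n-p\|\le1+\|\tilde x_n-p\|^2$ and $u_n\to0$, Lemma 2.1 proves the claim. In particular, the last assertion of the theorem holds.

We now show that every weak cluster point $w$ of $\{x_n\}$ lies in $F$. Let $x_{n_i}\rightharpoonup w$. Then $w\in C$, and $\Delta_n\to0$ gives $y_{n_i}\rightharpoonup w$, $t_{n_i}\rightharpoonup w$ and $t_n-St_n\to0$. Hence $w\in F(S)$. For $v\in C$, monotonicity, the Lipschitz condition and (3) yield
$$\langle Av,v-y_n\rangle\ge\langle Ay_n,v-y_n\rangle\ge-\Big(k\Delta_n+\frac{\Delta_n+\|a_n\|}{\lambda'}\Big)\|v-y_n\|.$$
In the limit, $\langle Av,v-w\rangle\ge0$. Therefore $w\in\Omega$.

Finally, put $p_n=P_F\tilde x_n$ and $d_n=\|\tilde x_n-p_n\|$. The number $M=\sup_{j,n}\|\tilde x_j-p_n\|$ is finite. For $m>n$, apply (4) to the set $F$, and then (9) with $p=p_n$:
$$\|p_m-p_n\|^2+d_m^2\le\|\tilde x_m-p_n\|^2\le d_n^2+\sum_{j=n}^{m-1}(2M\|v_j\|+\eta_j).$$
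Taking $m=n+1$, we see from Lemma 2.1 that $\{d_n^2\}$ converges. The same inequality then shows that $\{p_n\}$ is a Cauchy sequence. Let $z$ be its limit. Since $\|P_Fx_n-p_n\|\le\|u_n\|$, we also have $P_Fx_n\to z$.

If $x_{n_i}\rightharpoonup w$, then $w\in F$, so $\langle\tilde x_{n_i}-p_{n_i},p_{n_i}-w\rangle\ge0$. Passing to the limit gives $w=z$. Thus $x_n\rightharpoonup z$, and the same follows for $y_n$ and $t_n$. □

**Remark 3.1.** By (3), $P_C[(1-\beta)w+\beta P_Cw]=P_Cw$ for all $w\in H$ and $\beta\in[0,1]$. Hence (II) defines the same point as the first line of (I). Theorem 3.1 with zero errors therefore contains Theorems 1.1 and 1.2, and the assumptions on $\sum\beta_n^2$ and $\{Ax_n\}$ are superfluous. Clearly, (i) is needed only for large $n$.

The condition $\rho+\alpha'>0$ cannot be omitted. For $C=H=\mathbb R$, $A=0$, $S=-I$ and $\alpha_n=0$, the exact iterates are $x_n=(-1)^nx_0$. This example satisfies the hypotheses as printed in Theorem 3.1 of Ref. 4.

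We give two applications of Theorem 3.1.

**Corollary 3.1.** *Let $A$, $S$ and the parameters be as in Theorem 3.1. Let $0\le h\le1$, and let $\{\varepsilon_n\}$ be positive and nonincreasing with $\sum\varepsilon_n^{2/(1+h)}<\infty$.*

*(a) If (E1) and (1) hold, then (E2) holds, and so do the conclusions of Theorem 3.1. With $h=1/2$, this covers pairwise orthogonal $e_n$ such that $\|e_n\|\le\varepsilon_n$.*

*(b) Let the errors be random vectors for which (E1) and (1) hold with $(\mathbb E\|\cdot\|^2)^{1/2}$ in place of $\|\cdot\|$. Then the conclusions of Theorem 3.1 hold outside a null set that depends only on the errors and on $\{\alpha_n\}$.*

*Proof.* (a) We verify Lemma 2.4(b) for $U$. Put $\omega_n=\varepsilon_n^{1/(1+h)}$, so that $\sum\omega_n^2<\infty$. If an interval $I$ begins at $n$, then $Q_U(I)\le\varepsilon_n^2|I|^{2+2h}$. Thus $Q_U(I)>1$ forces $|I|>1/\omega_n$.

For an integer $j$, the indices $n$ with $2^{-j-1}<\omega_n\le2^{-j}$ are consecutive. Let $N_j$ be their number, which is zero for all $j$ below some $j_0$. In a disjoint family with $Q_U(I)>1$, the intervals beginning at these indices have length greater than $2^j$. There are therefore at most $1+2^{-j}N_j$ of them. Hence
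$$\sum_I\frac1{|I|}\le\sum_{j\ge j_0}\big(2^{-j}+4^{-j}N_j\big)\le2^{1-j_0}+4\sum_n\omega_n^2<\infty.$$

(b) Apply the preceding argument in the Hilbert space $L^2(\mathbb P;H)$. It gives $U_n=V_n+u_n$ with $\mathbb E\sum\|V_{n+1}-V_n\|<\infty$ and $\mathbb E\sum\|u_n\|^2<\infty$. So (E1) and (E2) hold almost surely. □

Part (b) requires neither independence nor a martingale structure.

**Corollary 3.2.** *Let $A:H\to H$ be monotone and $k$-Lipschitz, and let $B:H\to2^H$ be maximal monotone, with $F=A^{-1}0\cap B^{-1}0\neq\emptyset$. Put $J_r^B=(I+rB)^{-1}$, where $r>0$. Under (P), (E1) and (E2), the sequences*
$$\begin{cases}y_n=x_n-\lambda_nAx_n+a_n,\\ x_{n+1}=\alpha_nx_n+(1-\alpha_n)\big[J_r^B(x_n-\lambda_nAy_n+b_n)+c_n\big]\end{cases}$$
*converge weakly to $\lim_nP_Fx_n$ for every $x_0\in H$.*

*In particular, if $B^{-1}0\ne\emptyset$ and (E2) holds, then the proximal iteration $x_{n+1}=J_r^Bx_n+e_n$ converges weakly to a zero of $B$.*

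*Proof.* The resolvent is firmly nonexpansive with fixed point set $B^{-1}0$. So Theorem 3.1 applies with $C=H$ and $\rho=1$. For the last assertion, take $A=0$, $\alpha_n=0$ and $a_n=b_n=0$, and note that (E2) implies $\sum\|e_n\|^2<\infty$. □

## 4. Divergence Theorems

We now prove the converse of Theorem 3.1. The parameters and the errors are fixed in advance, and only the problem is chosen. Products of Hilbert spaces carry the Hilbert norm, and $H$ is identified with $H\times\{0\}$.

**Theorem 4.1.** *Let the parameters satisfy (P), and let $\{a_n\},\{b_n\},\{c_n\}\subset H$ violate (E1) or (E2). Then on $C=H\times\mathbb R$ there exist*

- *a linear monotone $k$-Lipschitz mapping $A$,*
- *a continuous quasi-nonexpansive mapping $S$ with $I-S$ demiclosed at zero, and*
- *a starting point $x_0$,*

*such that $0\in F(S)\cap\Omega$ and the sequence $\{x_n\}$ generated by (III) is unbounded. If (E1) fails, $S$ can be chosen nonexpansive.*

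*Proof.* First, suppose that (E1) fails. For $\mu\in[0,k]$, take
$$A(\xi,\tau)=(\mu\xi,0),\qquad S(\xi,\tau)=\big(0,\sqrt{\|\xi\|^2+\tau^2}\big),\qquad x_0=0.$$
The mapping $S$ is nonexpansive. Writing $x_n=(\xi_n,\tau_n)$, we have
$$\xi_{n+1}=\alpha_n\xi_n+\theta_nc_n,$$
so $\xi_n$ does not depend on $\mu$. Moreover, $t_n=(w_n(\mu),\tau_n)$, where
$$w_n(\mu)=(\xi_n+b_n)-\mu\lambda_n(\xi_n+a_n)+\mu^2\lambda_n^2\xi_n,$$
and $\tau_{n+1}=\alpha_n\tau_n+\theta_n\sqrt{\tau_n^2+\|w_n(\mu)\|^2}$.

Assume that the iterates are bounded for each of $\mu=0,k/2,k$. By Lemma 2.3, $\{w_n(\mu)\}$ is square summable for these three values. Hence all three coefficient sequences of this quadratic polynomial are square summable. Since $\lambda_n\ge\lambda'$, so are $\{\xi_n\}$, $\{a_n\}$ and $\{b_n\}$. The recursion for $\xi_n$ gives the same for $\{c_n\}$. This contradicts the failure of (E1), so one of the three values of $\mu$ gives the required example.

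Now suppose that (E1) holds and (E2) fails. Take $A=0$. If $\{U_n\}$ is unbounded, then $S=I$ gives $x_n=x_0+U_n$, and we are done. Otherwise, $W_n=U_n+b_n$ is bounded. Since $\{b_n\}$ is square summable, $W$ violates Lemma 2.4(a). Thus there are pairwise disjoint intervals $I_i$ with
$$Q_i:=Q_W(I_i)>1,\qquad\sum_i\frac1{|I_i|}=\infty.$$
We shall construct an orbit whose last coordinate grows on each $I_i$, apart from a summable loss.

Put $\theta=1-\alpha''$ and $\gamma_i=\theta/(2\sqrt{Q_i})$. Define $d_n=\gamma_i(W_n-\overline W_{I_i})$ for $n\in I_i$, and $d_n=0$ outside these intervals. By the Cauchy–Schwarz inequality,
$$\sum_{n\in I_i}d_n=0,\qquad\sum_{n\in I_i}\|d_n\|\le\gamma_i\sqrt{Q_i}=\frac\theta2.\tag{10}$$
Set
$$\zeta_n=-\sum_{j<n}d_j,\qquad w_n=W_n+\zeta_n,\qquad w_n'=w_n-\frac{d_n}{\theta_n}.$$
By (10), there is $M\ge1$ with $\|w_n\|+\|w_n'\|\le M$ for all $n$.

Consider the numbers
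$$G_n=2\langle w_n,d_n\rangle-\frac2\theta\|d_n\|^2.$$
We have $2\langle\zeta_n,d_n\rangle\ge\|\zeta_n\|^2-\|\zeta_{n+1}\|^2$, and the right-hand side sums to zero over $I_i$. Since $\gamma_i\le\theta/2$,
$$\sum_{n\in I_i}G_n\ge\Big(2\gamma_i-\frac{2\gamma_i^2}\theta\Big)\frac{Q_i}{|I_i|}\ge\frac{\gamma_iQ_i}{|I_i|}\ge\frac{\theta}{2|I_i|}.$$
Also, $\sum_{n\in I_i}|G_n|\le M+1$ by (10). Consequently,
$$\sum_{j<n}G_j\ge-(M+1)\quad\text{for all }n,\qquad\sum_{j<n}G_j\to\infty.\tag{11}$$

Put $g_n=\|w_n\|^2-\|w_n'\|^2$, so that $|g_n|\le M\|d_n\|/\theta_n\le M/2$. Starting from $\tau_0=\sqrt{4M^2+M+5}$, define
$$\tau_n'=\sqrt{\tau_n^2+g_n-\eta_n},\qquad\tau_{n+1}=\alpha_n\tau_n+\theta_n\tau_n'.$$
Here $\eta_n\in(0,2^{-n})$ is chosen so that $\tau_{n+1}\notin\{\tau_0,\dots,\tau_n\}$, which excludes only finitely many values.

As long as $\tau_n\ge2M$, the radicand is positive and
$$|\tau_n'-\tau_n|\le\frac{|g_n|+\eta_n}{2M}\le\frac12\Big(\frac{\|d_n\|}{\theta_n}+\eta_n\Big).$$
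Using $\theta_ng_n=2\langle w_n,d_n\rangle-\|d_n\|^2/\theta_n$ and (2), we obtain
$$\tau_{n+1}^2-\tau_n^2=\theta_n(g_n-\eta_n)-\alpha_n\theta_n(\tau_n'-\tau_n)^2\ge G_n-2\eta_n.$$
By (11) and induction, $\tau_n\ge2M$ for all $n$, so the construction never stops. Moreover, $\tau_n\to\infty$.

It remains to define $S$. The points $t_n=(w_n,\tau_n)$ are distinct, and $\|t_n\|\to\infty$. The points $t_n'=(w_n',\tau_n')$ satisfy $\|t_n'\|^2=\|t_n\|^2-\eta_n$. Choose pairwise disjoint closed balls $B_n$ with centers $t_n$ and radii $0<r_n<\min\{1,\|t_n\|-\|t_n'\|\}$, and put
$$Sx=\begin{cases}\big(1-\|x-t_n\|/r_n\big)t_n',&x\in B_n,\\0,&x\notin\bigcup_nB_n.\end{cases}$$
A bounded set meets only finitely many of the balls. Hence $S$ is continuous, and on each bounded set $\|Sx\|\le q\|x\|$ for some $q<1$. It follows that $F(S)=\{0\}$, that $S$ is quasi-nonexpansive, and that $I-S$ is demiclosed at zero.

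Finally, put $x_n=(U_n+\zeta_n,\tau_n)$. Then $x_n+b_n=t_n$, and
$$\alpha_nx_n+\theta_n(St_n+c_n)=(U_n+\zeta_n+e_n-d_n,\ \tau_{n+1})=x_{n+1}.$$
So $\{x_n\}$ is generated by (III), and it is unbounded. □

The next theorem shows that Corollary 3.1(a) is optimal within the nonexpansive class of Theorems 1.1 and 1.2. Take $C$ to be the whole space, $A=0$, $a_n=b_n=0$ and $\alpha_n=\alpha$. Then (III) becomes
$$x_{n+1}=\alpha x_n+(1-\alpha)Sx_n+e_n.\tag{12}$$

**Theorem 4.2.** *Let $0<\alpha<1$, and let $\{\varepsilon_n\}$ be positive and nonincreasing.*

*(a) Let $0\le h\le1$ and $\sum\varepsilon_n^{2/(1+h)}=\infty$. Then, in some Hilbert space, there are a nonexpansive mapping $S$ with $S0=0$ and errors satisfying (1) such that an orbit of (12) has $\|x_n\|\to\infty$. Moreover, these errors satisfy $\|e_n\|=O(1/n)$, and $\sum e_n$ converges.*

*(b) Let $\sum\varepsilon_n^{4/3}=\infty$, and let any pairwise orthogonal errors in $H$ with norms $\varepsilon_n$ be given. Then, on some Hilbert space containing $H$, there is a nonexpansive mapping $S$ with $S0=0$ such that an orbit of (12) with these errors has $\|x_n\|\to\infty$.*

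*Proof.* (a) Put $\theta=1-\alpha$ and $\gamma=1/\theta-1/2$. For a number $\delta\in(0,1]$ to be fixed below, let
$$\sigma_n=\delta\min\{\varepsilon_n^{1/(1+h)},(n+1)^{-1/2}\},\qquad q_n=\sum_{j<n}\sigma_j.$$
We have $\sum\sigma_n^2=\infty$. Otherwise, monotonicity would give $n\sigma_n^2\to0$. The minimum would then eventually be its first entry, contrary to the hypothesis.

Fix a nonzero even $C^2$ function $\psi\ge0$, supported in $[-1,1]$ and nonincreasing on $[0,\infty)$. Write $\psi_q=\psi(\cdot-q)\in L^2(\mathbb R)$. The function $\psi$ is a positive superposition of indicators of intervals centered at zero. Therefore $\langle\psi_q,\psi_{q'}\rangle$ is a nonincreasing function of $|q-q'|$. Since $\{\sigma_n\}$ is nonincreasing, the vectors $z_n=\psi_{q_n}$ satisfy
$$\|z_{n+1}-z_{j+1}\|\le\|z_n-z_j\|,\qquad\|z_{n+1}\|=\|z_n\|.\tag{13}$$
Put
$$d_n=z_n-z_{n+1},\qquad m_n=\tfrac12(z_n+z_{n+1}),\qquad r_n=d_n/\theta,\qquad\xi_n=m_n+r_n=z_n+\gamma d_n.$$
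Relations (13) say that $\langle m_n-m_j,r_n-r_j\rangle\ge0$ and $\langle m_n,r_n\rangle=0$.

In $L^2(\mathbb R)\times\mathbb R$, prescribe $S0=0$ and
$$S(\xi_n,\tau)=\big(m_n,\sqrt{\tau^2+\|r_n\|^2}\big),\qquad n\ge0,\ \tau\in\mathbb R.$$
This assignment preserves norms, and
$$\begin{aligned}\|S(\xi_n,\tau)-S(\xi_j,\tau')\|^2&\le\|m_n-m_j\|^2+\|r_n-r_j\|^2+|\tau-\tau'|^2\\&\le\|\xi_n-\xi_j\|^2+|\tau-\tau'|^2.\end{aligned}$$
So it is well defined and nonexpansive. Extend it to the whole space by Lemma 2.2.

Consider first the errors $f_n=\gamma(d_{n+1}-d_n)$. Since $\alpha\xi_n+\theta m_n+f_n=\xi_{n+1}$, the corresponding orbit of (12) from $(\xi_0,0)$ is $(\xi_n,\tau_n)$, where
$$\tau_{n+1}=\alpha\tau_n+\theta\sqrt{\tau_n^2+\|r_n\|^2}.$$
As $\|d_n\|/\sigma_n\to\|\psi'\|>0$, we have $\sum\|r_n\|^2=\infty$. Lemma 2.3 gives $\tau_n\to\infty$.

Now replace $f_n=-\gamma(z_{n+2}-2z_{n+1}+z_n)$ by
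$$e_n=-\gamma\big(\psi_{q_n+2\sigma_n}-2\psi_{q_n+\sigma_n}+\psi_{q_n}\big).$$
Then
$$\|e_n-f_n\|\le\gamma\|\psi'\|(\sigma_n-\sigma_{n+1}).\tag{14}$$
The mapping $\alpha I+\theta S$ is nonexpansive, so the two orbits stay within $\sum\|e_n-f_n\|<\infty$ of each other. Hence the orbit with errors $e_n$ also tends to infinity in norm.

Let $\chi_n$ be the indicator of $[q_n-1,q_n+3]$. For a constant $K$ depending only on $\psi$ and $\alpha$, we have
$$|e_n|\le K\sigma_n^2\chi_n\ \text{ pointwise},\qquad\Big\|\sum_{j=n}^{n+l-1}e_j\Big\|\le K\min\{l\sigma_n^2,\sigma_n\}.\tag{15}$$
The pointwise bound is Taylor's formula, and it yields the bound by $l\sigma_n^2$. The bound by $\sigma_n$ follows by telescoping both $\sum f_j$ and (14).

Since $\min\{l\sigma_n^2,\sigma_n\}\le l^h\sigma_n^{1+h}\le\delta\varepsilon_nl^h$, condition (1) holds when $K\delta\le1$. The two remaining assertions of (a) follow from (15) and $\sigma_n^2\le1/(n+1)$.

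(b) Denote the given orthogonal errors by $\hat e_n$, and carry out the construction in (a) with $h=1/2$. For $s\in\mathbb R$, the intervals $[q_n,q_{n+1})$ with $\chi_n(s)=1$ are disjoint and lie in $[s-3,s+2]$. Thus $\sum_n\sigma_n\chi_n\le5$.

For finitely supported real coefficients $\nu_n$, (15) and the Cauchy–Schwarz inequality give
$$\begin{aligned}\Big\|\sum\nu_ne_n\Big\|^2&\le K^2\int_{\mathbb R}\Big(\sum\nu_n^2\sigma_n^3\chi_n\Big)\Big(\sum\sigma_n\chi_n\Big)\\&\le20K^2\sum\nu_n^2\sigma_n^3\le20K^2\delta^3\Big\|\sum\nu_n\hat e_n\Big\|^2.\end{aligned}$$
Choose $\delta$ so that also $20K^2\delta^3\le1$. Then there is a linear operator $L:H\to L^2(\mathbb R)$ with $\|L\|\le1$ and $L\hat e_n=e_n$.

Identify $H$ with its image in $L^2(\mathbb R)\times\mathbb R\times H$ under the linear isometry
$$x\mapsto\big(Lx,\ 0,\ (I-L^*L)^{1/2}x\big).$$
On this larger space, use the nonexpansive mapping $(\xi,\tau,y)\mapsto(S(\xi,\tau),0)$ and start from $(\xi_0,0,0)$. With the errors $\hat e_n$, the first two coordinates follow the orbit constructed in (a). Hence $\|x_n\|\to\infty$. □

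**Remark 4.1.** For $\alpha=1/2$, the mapping $(I+S)/2$ is firmly nonexpansive on the whole space, and hence is the resolvent of a maximal monotone operator (see Ref. 20). The exponents $2/(1+h)$ and $4/3$ are therefore optimal for the proximal iteration of Corollary 3.2 as well.
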